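# Sharp sample size thresholds for smoothed estimation of high-dimensional distribution and survival functions, and receiver operating characteristic curves

Claude

*Autonomous unpublished manuscript*

*AMS 2000 subject classifications:* primary 62G05; secondary 62C20, 62H12

*Keywords:* Growing dimension; Minimax lower bound; Mutual information; Non-negative kernel; ROC curve

## Abstract

Multivariate receiver operating characteristic (ROC) curves can be built by evaluating a joint survival function at the observations. We determine the exponential order of the sample size needed to estimate this transformation with vanishing relative error as the dimension $d$ grows. The unknown density is assumed to lie within a constant factor of a known, well-conditioned log-concave reference density, and need not be smooth. The exponent is an explicit Kullback–Leibler divergence. The empirical estimator, and every linear smoother with a non-random non-negative kernel, needs exponentially more data: the gap in the exponent is a mutual information. For a normal reference, the mean and covariance need not be known. For an independent reference, the two thresholds are $e^{(1-\gamma)d}\approx1.526^d$ and $e^d$, where $\gamma$ is Euler's constant. The first is also the threshold number of controls for estimating the ROC curve itself, with unknown continuous margins, when on the copula scale the control density lies between $e^{-\varepsilon d}$ and $e^{\varepsilon d}$, the case density is at most $e^{\varepsilon d}$, and $\varepsilon$ is small.

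## 1. Introduction

Distribution and survival functions reduce a multivariate observation to one number without a parametric model or a choice of scales. Let $X$ be a $d$-variate random variable, and write
$$F(x)=\mathbb P(X\le x),\qquad \bar F(x)=\mathbb P(X>x),$$
with inequalities taken coordinatewise. The reflection $X\mapsto-X$ exchanges the two functions, so each result below for one has a counterpart for the other.

Duong (2016) used this reduction to compare a control population $X_1$ with a case population $X_2$. Let $G_j$ be the distribution function of the score $Y_j=\bar F_{X_1}(X_j)$. His multivariate ROC curve is
$$R(t)=G_2(G_1^{-1}(t)),\qquad 0<t<1. \tag{1}$$
He estimated the scores with a positive kernel and an unconstrained bandwidth matrix, and proposed extending the method to high-dimensional data by means of other smoothers. Up to reflection, $G_1$ is the Kendall distribution function; see Barbe, Genest, Ghoudi, and Rémillard (1996) for its estimation in fixed dimension.

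For fixed $d$, smoothing can achieve little. The empirical distribution function is asymptotically minimax (Kiefer & Wolfowitz, 1959), and the improvements found by Azzalini (1981), Reiss (1981) and Liu and Yang (2008) are of second order. These results concern absolute error. With $d$ independent coordinates, however, a typical score is about $e^{-d}$, so in high dimension it is relative error that matters. Once $d$ is substantially larger than $\log n$, the orthant of a typical observation contains no other observation (Hwang, 2004; Jacobovic & Zuk, 2023), and its empirical score is zero. One might expect estimation to become impossible at that point unless the density is smooth.

We show that it remains possible with exponentially fewer observations, and we find the true threshold. The density is allowed to be any measurable perturbation, by a bounded factor, of a well-conditioned log-concave reference. For an independent reference, $n$ observations support about $2.37\log n$ variables, against $\log n$ for the empirical estimator. No non-random non-negative kernel obtains any part of this gain in the exponent, whatever its bandwidth matrix.

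Growing dimension has been studied for density estimation by McDonald (2017) and Biroli and Mézard (2024), and for approximation of the Brownian sheet by Lifshits and Tulyakova (2006). We know of no earlier minimax threshold for the present problem.

Section 2 treats distribution and survival functions. Section 3 gives the threshold for the curve (1) in an exponentially wide neighbourhood of the independence copula. Section 4 is a discussion, and all proofs are in the Appendix.

## 2. Cumulative distribution and survival functions

All limits are taken as $d\to\infty$, with $n=n(d)$. Let $\mu=\mu_d$ be a reference distribution with distribution function $F_0$. We observe a random sample $X_1,\dots,X_n$ from a member of
$$\mathcal F(\mu,M)=\{P:\ f=dP/d\mu\ \text{ satisfies }\ M^{-1}\le f\le M\}.$$
A possibly randomised estimator $\hat F$ is *ratio consistent* over a class $\mathcal P$ if, for every $\varepsilon>0$,
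$$\sup_{P\in\mathcal P}\mathbb P\big(|\hat F(X)/F(X)-1|>\varepsilon\big)\to0,$$
where $X\sim P$ is independent of the sample. We use two conditions.

**(A1)** The reference has density $e^{-V}$ on $\mathbb R^d$, where $V$ is smooth and $\mathbf I_d\le\nabla^2V\le\kappa\mathbf I_d$, with $\kappa$ independent of $d$.

**(A2)** The constant $M\ge2$ does not depend on $d$.

The problem is invariant under increasing transformations of the individual coordinates. Hence (A1) covers independent references, and normal copulas whose correlation matrices have bounded condition number.

The thresholds are expressed through an auxiliary pair. Let $\mu_x$ be $\mu$ conditioned on $\{y:y\le x\}$. Draw $U\sim\mu$ and, given $U=x$, draw $W\sim\mu_x$. The law $\nu$ of $W$ has $\mu$-density
$$q(y)=\int_{\{x\ge y\}}\frac{\mu(dx)}{F_0(x)}.$$
Define
$$\Delta=\mathbb E\log q(W)=\mathrm{KL}(\nu\,\|\,\mu),\qquad \Gamma=\mathbb E\log\{1/F_0(U)\}.$$
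The pair $(U,W)$ has density $1\{y\le x\}/\{F_0(x)q(y)\}$ with respect to $\mu\times\nu$. Thus $\Gamma-\Delta$ is the mutual information $I(U;W)$.

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto a subspace of dimension $N$, and let $L>0$. Our estimator is
$$\hat F=F_0\,\Pi(\tilde F/F_0),\qquad \tilde F(x)=n^{-1}\sum_{i=1}^n1\{X_i\le x,\ q(X_i)\le L\}. \tag{2}$$
This is a trimmed orthogonal series estimator, with a multiplicative start in the spirit of Hjort and Glad (1995). Put $r_d=d^{2/3}$.

**Theorem 1.** *Suppose that (A1)–(A2) hold.*

(i) *If $\log n\ge\Delta+r_d$, then the estimator (2), with $\Pi$ and $L$ depending only on $\mu$ and $n$, is ratio consistent over $\mathcal F(\mu,M)$.*

(ii) *If $\log n\le\Delta-r_d$ for infinitely many $d$, then no estimator is ratio consistent over this class.*

(iii) *The empirical distribution function is ratio consistent over this class if $\log n\ge\Gamma+r_d$, and is not if $\log n\le\Gamma-r_d$.*

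(iv) *There is $c=c(\kappa)>0$ such that $cd\le\Delta\le\Gamma-cd$. Moreover, $\Gamma\le2\kappa d$.*

Optimal smoothing therefore divides the required sample size by $\exp\{I(U;W)+o(d)\}$. The empirical estimator needs observations in the particular orthant being evaluated. The estimator (2) needs only observations that are typical for $\nu$, whichever orthants they occupy.

The exponential of a Kullback–Leibler divergence is the sample size found by Chatterjee and Diaconis (2018) for importance sampling, and the trimming and part (ii) follow their idea. The main additional step is to show that all the functions $F/F_0$ lie close to one linear space of dimension $e^{o(d)}$, although $f$ is arbitrary and the coordinates are dependent.

Next consider the estimators
$$\hat F_{\mathcal K}(x)=n^{-1}\sum_{i=1}^n\mathcal K(x,X_i),\qquad \mathcal K\ge0, \tag{3}$$
where $\mathcal K$ is measurable and non-random, but may depend on $n$, $d$ and $\mu$. They include the estimator of Duong (2016) for every non-random sequence of bandwidth matrices, and its versions with location-dependent bandwidths.

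**Theorem 2.** *Suppose that (A1)–(A2) hold. If an estimator of the form (3) is ratio consistent over $\mathcal F(\mu,M)$, then*
$$\liminf\,(\log n-\Gamma)/d\ge0.$$

The estimator (2) has the form (3) with a signed kernel. So it is positivity, and not linearity, that has an exponential cost.

In the normal case the reference can be learned without changing the exponent. Let $\mathcal N_\kappa$ be the family of normal laws with arbitrary mean and with covariance $\kappa^{-1}\mathbf I_d\le\Sigma\le\mathbf I_d$.

**Theorem 3.** *Suppose that (A2) holds and $\kappa$ is fixed. There is an estimator, using only the data, $\kappa$ and $M$, that is ratio consistent over*
$$\bigcup\{\mathcal F(\mu,M):\ \mu\in\mathcal N_\kappa,\ \Delta(\mu)+4r_d\le\log n\}.$$

For an independent reference, the subspace in (2) can be spanned by products of Laguerre polynomials, and we obtain a necessary and sufficient condition. Let $\gamma=0.5772\ldots$ be Euler's constant.

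**Theorem 4.** *Suppose that (A2) holds and $\mu$ is uniform on $[0,1]^d$. Then $\Gamma=d$ and $\Delta=(1-\gamma)d$. A ratio consistent estimator over $\mathcal F(\mu,M)$ exists if and only if*
$$\{\log n-(1-\gamma)d\}/\sqrt d\to\infty.$$

## 3. Receiver operating characteristic curves

Under independence, the logarithm of the score has standard deviation $\sqrt d$, whereas a bounded perturbation of the density changes it by $O(1)$. To allow the control copula a substantial effect on the scores, we now let $M$ grow exponentially. We also leave the margins unknown.

Let $\mathcal C(M)$ consist of the pairs $(P_1,P_2)$ with the following properties. The margins of $P_1$ are continuous. After the marginal distribution functions of $P_1$ are applied coordinatewise, the two laws have densities on $[0,1]^d$ satisfying
$$M^{-1}\le f_1\le M,\qquad f_2\le M.$$
We observe independent samples of $n_1$ controls from $P_1$ and $n_2$ cases from $P_2$.

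**Theorem 5.** (i) *For every $\alpha>1-\gamma$ there are $\varepsilon>0$ and a randomised estimator $\hat R$, based on coordinatewise ranks, such that for all large $d$, all $n_1\ge e^{\alpha d}$ and all $n_2\ge1$,*
$$\sup_{\mathcal C(e^{\varepsilon d})}\mathbb E\sup_{0<t<1}|\hat R(t)-R(t)|\le e^{-\varepsilon d}+n_2^{-1/2}.$$

(ii) *Let $0<\alpha<1-\gamma$ and $n_1\le e^{\alpha d}$. For every $\varepsilon>0$ and $t\in(0,1)$,*
$$\liminf\ \inf_{\hat R}\ \sup_{\mathcal C(e^{\varepsilon d})}\mathbb E|\hat R(t)-R(t)|\ge(1-t)/2.$$
*This remains true if $P_2$ and the margins of $P_1$ are known.*

The proof of (ii) constructs two asymptotically indistinguishable control distributions. With one, the curve tends to the diagonal. With the other, it tends to the curve of a perfect diagnostic test. Above the threshold, the whole curve can be estimated with an error that is a negative power of the sample sizes. The exponential requirement falls only on the controls, since the number of cases may tend to infinity arbitrarily slowly.

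## 4. Discussion

In fixed dimension, smoothing a distribution function improves a second order term. In the models studied here, it determines whether the score can be estimated at all. For an independent reference and $d=20$, the leading exponential terms of the two thresholds are about $4.7\times10^3$ and $4.9\times10^8$. These figures omit subexponential factors and are not finite sample recommendations.

Several questions remain open. Theorem 2 concerns the score and non-random kernels; it does not cover data-based bandwidths or give a lower bound for the ROC curve. Extending Theorem 5 to all references in (A1) by our method would require an exponentially accurate version of Lemma 4 below. Finally, the Laguerre estimator is explicit, but the general construction uses a transport map and we make no claim about its computational cost.

## Appendix

### A.1. Proofs for Section 2

Here $\|\cdot\|$ is the norm of $L^2(\mu)$, $|\cdot|$ is the Euclidean norm, and $d\ge3$. Positive constants $c,C$ depend at most on $\kappa$ and $M$; in Lemmas 2–4 they depend only on $\kappa$.

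Write $Tu(x)=\int u\,d\mu_x$. Then $F/F_0=Tf$, and $\|Tu\|^2\le\int u^2d\nu$ by Jensen's inequality. Under (A2), ratio consistency is equivalent to
$$\hat F(U)/F_0(U)-Tf(U)\to0$$
in probability, uniformly in $f$, with $U\sim\mu$ independent of the sample.

**Lemma 1.** *Let $\mu$ be any distribution with a density.*

(i) *For any $M\ge1$ and $P\in\mathcal F(\mu,M)$, the estimator (2) satisfies*
$$\mathbb E\|\hat F/F_0-Tf\|^2\le\|Tf-\Pi Tf\|^2+M^2\nu(q>L)+MLN/n.$$

(ii) *Under (A2), a ratio consistent estimator can exist only if $\nu(q>nd)\to0$.*

**Proof.** (i) The expectation of $\hat F/F_0$ is $\Pi T(f1\{q\le L\})$. By orthogonality, the first two terms bound the squared bias.

Let $a_1,\dots,a_N$ be an orthonormal basis of the range of $\Pi$. An observation $y$ contributes $n^{-1}q(y)1\{q(y)\le L\}\mathbb E[a_k(U)\mid W=y]$ to the $k$th coefficient. The variance of this coefficient is therefore at most
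$$n^{-1}ML\int\mathbb E[a_k(U)\mid W=y]^2\,\nu(dy)\le ML/n.$$

(ii) Let $S=\{q>nd\}$, so that $\mu(S)\le1/(nd)$. Compare the densities $1$ and $f=(1+\frac121_S)/(1+\frac12\mu(S))$. Both belong to the model, and the laws of the two samples differ by at most $1/d$ in total variation. Also $Tf=1+\frac12T1_S+o(1)$ uniformly. If $\nu(S)\ge b>0$ along a subsequence, then $T1_S\ge b/2$ on a set of $\mu$-measure at least $b/2$. No estimator can then be ratio consistent at both densities. □

We use the following standard consequences of (A1); see Brascamp and Lieb (1976) and Bakry, Gentil, and Ledoux (2014).

- The measure $\mu$ and each $\mu_x$ satisfy the Poincaré inequality $\operatorname{Var}\phi\le\mathbb E|\nabla\phi|^2$.
- If $\phi$ is 1-Lipschitz, then $\mu(\phi>\int\phi\,d\mu+t)\le e^{-t^2/2}$ for $t>0$.
- The quadratic Wasserstein distance satisfies Talagrand's inequality $\mathcal W_2^2(\pi,\mu)\le2\,\mathrm{KL}(\pi\,\|\,\mu)$.
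- The function $F_0$ is log-concave, and the marginal densities satisfy $1\le-(\log p_j)''\le\kappa$.

Translate so that each $p_j$ has mode zero. Then
$$(2\pi)^{-1/2}e^{-\kappa t^2/2}\le p_j(t)\le(\kappa/2\pi)^{1/2}e^{-t^2/2},\qquad \mathbb EU_j^2\le1. \tag{A.1}$$
Put $h=\nabla\log F_0$. Its coordinates $h_j$ are positive.

**Lemma 2.** *Under (A1),*
$$-\kappa\mathbf I_d\le\nabla^2\log F_0\le0,\qquad |h|^2\le2\kappa\log(1/F_0),\qquad \mathbb E|h(U)|^2\le4\kappa^2d. \tag{A.2}$$
*The variances of $\log F_0(U)$ and $\log q(W)$ are at most $Cd$, and Theorem 1(iv) holds.*

**Proof.** Differentiating $F_0(x)=\int_{u\ge0}e^{-V(x-u)}du$ gives
$$\nabla^2\log F_0(x)=-\int\nabla^2V\,d\mu_x+\operatorname{Cov}_{\mu_x}(\nabla V)\ge-\kappa\mathbf I_d.$$
Consequently $0\ge\log F_0(x+h(x)/\kappa)\ge\log F_0(x)+|h(x)|^2/(2\kappa)$.

Restricting the integral to $u\in[0,1]^d$ and applying Jensen's inequality,
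$$-\log F_0(x)\le V(x)-\tfrac12\sum_j\partial_jV(x)+\kappa d/6.$$
We have $\mathbb E\nabla V(U)=0$. By (A.1), the entropy $\mathbb EV(U)$ is at most $\frac d2\log(2\pi e)$. Hence $\Gamma\le2\kappa d$, which completes (A.2). The Poincaré inequality now bounds $\operatorname{Var}\log F_0(U)$.

For bounded $C^1$ functions $\phi$ with bounded gradient, the same differentiation gives
$$\nabla T\phi(x)=\int\nabla\phi\,d\mu_x-\operatorname{Cov}_{\mu_x}(\phi,\nabla V).$$
The Poincaré inequality for $\mu_x$ yields $|\nabla T\phi|\le(1+\kappa)(T|\nabla\phi|^2)^{1/2}$. Conditioning on $U$, we obtain
$$\operatorname{Var}\phi(W)\le\{1+(1+\kappa)^2\}\,\mathbb E|\nabla\phi(W)|^2.$$
By truncation this extends to all $C^1$ functions for which the right side is finite. Differentiating $q(y)=\int_{u\ge0}(e^{-V}/F_0)(y+u)\,du$ gives
$$\nabla\log q(y)=-\mathbb E[\nabla V(U)+h(U)\mid W=y].$$
The differentiation is justified because $F_0(y+u)\ge F_0(y)$, while $\nabla V+h$ grows at most linearly. Since $\mathbb E|\nabla V(U)|^2=\mathbb E\operatorname{tr}\nabla^2V(U)\le\kappa d$, we conclude that $\operatorname{Var}\log q(W)\le Cd$.

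It remains to bound $\Gamma-\Delta$ and $\Delta$ from below. Talagrand's inequality and $\Delta\le\Gamma$ give $\mathbb E|W|^2\le2d+4\Delta\le10\kappa d$. Thus $\mathbb P(W_j\ge-\sqrt{40\kappa})\ge1/2$ for at least half of the indices $j$. Let $U'\sim\mu$ be independent of $W$. The law of $U$ given $W=y$ is supported on $\{x\ge y\}$. Applying Talagrand's inequality to this law, and then (A.1), gives
$$\Gamma-\Delta=I(U;W)\ge\tfrac12\sum_j\mathbb E(W_j-U_j')_+^2\ge cd.$$

Finally, with $e_j$ the $j$th unit vector,
$$\mathbb E(U_j-W_j)\ge\mathbb E\{F_0(U-e_j)/F_0(U)\}\ge\exp\{-\mathbb Eh_j(U)-\kappa/2\}.$$
By (A.2), this is at least $c$ for half of the indices. So $\Delta\ge\frac12|\mathbb E(U-W)|^2\ge cd$. □

The next lemma is a Bessel inequality for the coordinates of a truncated measure. It is a variance counterpart of an entropy inequality of Ascolani, Lavenant, and Zanella (2024). We prove it by the $L^2$ method of Cordero-Erausquin, Fradelizi, and Maurey (2004).

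**Lemma 3.** *Under (A1), let $|f|\le1$ and $Z\sim\mu_x$. Then $\sum_j\operatorname{Var}\mathbb E[f(Z)\mid Z_j]\le\kappa$.*

**Proof.** Let $\pi$ have density proportional to $e^{-\tilde V}$, where $\tilde V(y)=V(y)+\sum_j\psi_j(y_j)$ and the $\psi_j$ are smooth and convex. Put $\mathcal L_j=\partial_j^2-(\partial_j\tilde V)\partial_j$ and $\mathcal L=\sum_j\mathcal L_j$. For $u\in C_c^\infty$, integration by parts gives
$$\int(\mathcal Lu)^2d\pi=\int\Big\{\sum_{i,j}(\partial_i\partial_ju)^2+\nabla u^T\nabla^2\tilde V\,\nabla u\Big\}d\pi,$$
$$\int(\mathcal L_ju)^2d\pi=\int\big\{(\partial_j^2u)^2+\partial_j^2\tilde V\,(\partial_ju)^2\big\}d\pi.$$
The diagonal part of $\nabla^2\tilde V$ is at most $\kappa\nabla^2\tilde V$. Therefore $\sum_j\int(\mathcal L_ju)^2d\pi\le\kappa\int(\mathcal Lu)^2d\pi$.

Let $A(y)=\sum_ja_j(y_j)$, with bounded $a_j$. The function $\mathcal L_ju$ has mean zero given the coordinates other than $j$, so
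$$\Big|\int A\,\mathcal Lu\,d\pi\Big|=\Big|\sum_j\int a_j\mathcal L_ju\,d\pi\Big|\le\Big(\kappa\sum_j\int a_j^2d\pi\Big)^{1/2}\Big(\int(\mathcal Lu)^2d\pi\Big)^{1/2}.$$
The functions $\mathcal Lu$ are dense in the mean zero subspace of $L^2(\pi)$ (Cordero-Erausquin et al., 2004). Hence $\operatorname{Var}_\pi A\le\kappa\sum_j\int a_j^2d\pi$.

Take $\psi_j(t)=s\psi(t-x_j)$, where $\psi$ is smooth and convex, zero on $(-\infty,0]$ and positive elsewhere. As $s\to\infty$, $\pi\to\mu_x$ in total variation, so the inequality holds for $\mu_x$. Choose $a_j(Z_j)=\mathbb E[f(Z)\mid Z_j]-\mathbb Ef(Z)$. Then
$$\sum_j\mathbb Ea_j(Z_j)^2=\operatorname{Cov}(f(Z),A(Z))\le\Big(\kappa\sum_j\mathbb Ea_j(Z_j)^2\Big)^{1/2},$$
which proves the claim. □

We need a counting bound. For positive $\ell_1,\dots,\ell_d$ and $B$, the inequality $-\log(1-e^{-s})\le1/s$ gives
$$\#\Big\{k\in\mathbb N_0^d:\sum_j\frac{k_j}{\ell_j^2}\le B\Big\}\le\inf_{t>0}e^{tB}\prod_j(1-e^{-t/\ell_j^2})^{-1}\le\exp\Big\{2\Big(B\sum_j\ell_j^2\Big)^{1/2}\Big\}. \tag{A.3}$$

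**Lemma 4.** *Under (A1), for each $B\ge1$ there is an orthogonal projection $\Pi$ of rank $N\le\exp(C\sqrt{Bd}\log d)$ such that $\|Tf-\Pi Tf\|^2\le C/B$ whenever $|f|\le1$.*

**Proof.** The function $g=Tf$ is locally Lipschitz. We first bound a weighted norm of its gradient.

Fix $j$ and all coordinates of $x$ except $x_j=t$. Write $G(t)=F_0(x)$ and $p(t)=e^{-V(x)}$. For $Z\sim\mu_x$, let $m(s)=\mathbb E[f(Z)\mid Z_j=s]$. This function does not depend on $t$, provided $s\le t$. Put $v_j(t)=\operatorname{Var}m(Z_j)$. Then
$$g(t)=\frac1{G(t)}\int_{-\infty}^tm\,dG,\qquad G(t)v_j(t)=\int_{-\infty}^tm^2dG-G(t)g(t)^2.$$
Differentiation gives, almost everywhere,
$$g'=h_j(m-g),\qquad (Gv_j)'=(m-g)^2G'. \tag{A.4}$$
Since $Gv_j$ vanishes at $-\infty$, Fubini's theorem yields
$$\int v_j\,p\,dt=\int(g')^2\omega_j\,p\,ds,\qquad \omega_j(s)=\frac1{h_j(s)}\int_s^\infty\frac{G(s)p(t)}{G(t)p(s)}\,dt.$$
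Integrate over the other coordinates, sum over $j$, and apply Lemma 3:
$$\sum_j\int\omega_j(\partial_jg)^2d\mu\le\kappa. \tag{A.5}$$

Log-concavity of $G$ and (A1) imply
$$\omega_j\ge h_j^{-1}\int_0^\infty\exp\{-(h_j+\partial_jV)u-\kappa u^2/2\}\,du.$$
Let $\ell_j=\mathbb Eh_j(U)+\log d$ and $A_j=\{h_j\le\ell_j,\ \partial_jV\le\ell_j\}$. Restricting the last integral to $u\le1/\ell_j$ shows that $\omega_j\ge e^{-2-\kappa/2}\ell_j^{-2}$ on $A_j$.

Both $h_j$ and $\partial_jV$ are $\kappa$-Lipschitz. Hence
$$\mu(A_j^c)\le2\exp\{-(\log d)^2/(2\kappa^2)\},\qquad \mathbb Eh_j(U)^4\le C\ell_j^4.$$
On $A_j^c$ we use $|\partial_jg|\le2h_j$, which follows from (A.4). Together with (A.5) and the Cauchy–Schwarz inequality, this gives
$$\sum_j\ell_j^{-2}\int(\partial_jg)^2d\mu\le C+C\sum_j\mu(A_j^c)^{1/2}\le C. \tag{A.6}$$

We now compare with a normal law, as in Milman (2018). Caffarelli's (2000) contraction theorem states that if a probability measure has a log-concave density with respect to a non-degenerate normal law, then the Brenier transport map from that normal law to it is 1-Lipschitz. In the coordinates $z_j=\ell_jx_j$, the theorem applies to $\mu$ and the normal law $N(0,\operatorname{diag}(\ell_j^2))$. Call the map $\Psi$. Both laws have densities, so $\Psi$ is invertible almost everywhere, and composition with $\Psi$ is a unitary map between their $L^2$ spaces.

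In these coordinates, (A.6) bounds the mean squared gradient of $g$, and hence that of $g\circ\Psi$. The orthonormal Hermite coefficients $b_k$ of $g\circ\Psi$ therefore satisfy
$$\sum_kb_k^2\sum_jk_j/\ell_j^2\le C.$$
Let $\Pi$ retain the indices with $\sum_jk_j/\ell_j^2\le B$. Its squared error is at most $C/B$. By (A.2), $\sum_j\ell_j^2\le Cd(\log d)^2$, so (A.3) gives the stated rank. □

**Proof of Theorem 1.** For (i), use Lemma 4 with $B=\log d$, and take $L=n/(dN)$. Since $\log N=o(r_d)$, eventually $\log L\ge\Delta+r_d/2$. Lemma 2 and Chebyshev's inequality give $\nu(q>L)\to0$. All three terms in Lemma 1(i) tend to zero uniformly in $f$.

For (ii), Chebyshev's inequality gives $\nu(q>nd)\to1$ along the relevant subsequence, and Lemma 1(ii) applies.

For (iii), the empirical estimator at $x$ is unbiased with relative variance at most $M/\{nF_0(x)\}$. It is non-zero with probability at most $MnF_0(x)$. Both claims follow from $\log F_0(U)=-\Gamma+O_P(\sqrt d)$. Part (iv) was proved in Lemma 2. □

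**Proof of Theorem 2.** By Theorem 1(ii) and (iv), $n\to\infty$. Define
$$J(x,y)=n\big[1-\exp\{-\mathcal K(x,y)/(nF_0(x))\}\big]\in[0,n],$$
and let $Jf(x)=\int J(x,y)f(y)\mu(dy)$. Independence of the observations gives
$$\mathbb E_f\exp\{-\hat F_{\mathcal K}(x)/F_0(x)\}=\{1-Jf(x)/n\}^n.$$
By ratio consistency, the difference between the left side and $e^{-Tf(x)}$ tends to zero in $L^1(\mu)$, uniformly over densities $1/2\le f\le2$. Thus $Jf-Tf\to0$ in $\mu$-measure, uniformly.

Let $E=\{J1\le2\}$. Then $\mu(E)\to1$ and $Jf\le4$ on $E$, so $\int|1_EJf-Tf|\,d\mu\to0$ uniformly. Define
$$\Lambda(dx,dy)=1_E(x)J(x,y)\mu(dx)\mu(dy).$$
Every indicator can be written as $1_{A'}=2f-\{2-\mu(A')\}$, where $f=1+\{1_{A'}-\mu(A')\}/2$ is an admissible density. Consequently
$$\sup_{A,A'}\big|\Lambda(A\times A')-\mathbb P(U\in A,\ W\in A')\big|\to0. \tag{A.7}$$

Fix $\varepsilon\in(0,1)$. We claim that eventually
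$$\Lambda\{|(y-x)_+|^2>\varepsilon^4d\}\le1/4. \tag{A.8}$$
For $b>0$,
$$(y_j-x_j)_+^2\le\min\{(y_j-x_j)_+^2,4b^2\}+4y_j^21\{y_j>b\}+4x_j^21\{x_j<-b\}.$$
By (A.1), choose $b$, independent of $d$, with $\mathbb EU_j^21\{|U_j|>b\}\le\varepsilon^4/400$ for all $j$. Since $W\le U$, Markov's inequality and (A.7) show that the sum over $j$ of either of the last two terms exceeds $\varepsilon^4d/4$ on a set of $\Lambda$-measure at most $1/25+o(1)$.

For the first term, fix $\eta>0$. The set $\{|x_j|\le1/\eta,\ y_j-x_j>\eta\}$ is covered by a fixed finite number of rectangles $\{a-\eta<x_j\le a<y_j\}$. Each has probability zero under $(U,W)$, and so has $\Lambda$-measure $o(1)$ by (A.7). Also $\Lambda(|x_j|>1/\eta)\le\eta^2+o(1)$. As $\eta$ is arbitrary, the $\Lambda$-integral of the first term tends to zero uniformly in $j$. Another use of Markov's inequality proves (A.8).

By (A.7), (A.8) and Lemma 2, the set
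$$\mathcal G=\{(x,y):\ |\log F_0(x)+\Gamma|\le r_d,\ \ |(y-x)_+|^2\le\varepsilon^4d\}$$
eventually has $\Lambda$-measure at least $1/2$. We now bound its $\mu\times\mu$ measure.

For $(x,y)\in\mathcal G$, put $k_j=\lfloor(y_j-x_j)_+/\varepsilon\rfloor$ and $z_j=\varepsilon(k_j+1)$. Then
$$y\le x+z,\qquad \sum_jk_j\le|k|^2\le\varepsilon^2d,\qquad |z|\le2\varepsilon\sqrt d.$$
By (A.3), at most $e^{2\varepsilon d}$ vectors $k$ occur. By (A.2), $|h(x)|\le C\sqrt d$, and concavity gives $F_0(x+z)\le F_0(x)e^{C\varepsilon d}$. Since $J\le n$,
$$\tfrac12\le n\,(\mu\times\mu)(\mathcal G)\le n\exp(-\Gamma+r_d+C\varepsilon d).$$
Here $C$ does not depend on $\varepsilon$. Let $d\to\infty$ and then $\varepsilon\to0$. □

**Proof of Theorem 3.** Theorem 1 holds for every sequence of references satisfying (A1), so its conclusions are uniform over them. By its part (iv), $n\ge e^{cd}$, and we may discard observations to ensure $n\le e^{3\kappa d}$. Let $\mu=N(m,\Sigma)$ be an admissible reference for the true $P$.

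Let $P_n$ be the empirical measure of half the sample, and put $\eta=n^{-1/3}$. From a countable dense subset of $\mathcal N_\kappa$, choose the first $\hat\mu=N(\hat m,\hat\Sigma)$ such that
$$M^{-1}\hat\mu(A)-\eta\le P_n(A)\le M\hat\mu(A)+\eta$$
for all half-spaces $A$. If none exists, choose arbitrarily. Half-spaces have Vapnik–Chervonenkis dimension $d+1$, so $\sup_A|P_n(A)-P(A)|\le\eta/2$ with probability tending to one. On this event a choice exists, and
$$\hat\mu(A)\le M^2\mu(A)+2M\eta,\qquad \mu(A)\le M^2\hat\mu(A)+2M\eta.$$

Let $\bar\Phi$ be the standard normal survival function. Take $z=c'\sqrt d$, with $c'>0$ small enough that eventually $\bar\Phi(z)\ge4M\eta$. For a unit vector $\theta$, put $s_\theta^2=\theta^T\Sigma\theta$, and define $\hat s_\theta$ likewise. The half-space $\{\theta^Tx>\theta^Tm+zs_\theta\}$ has probabilities under $\mu$ and $\hat\mu$ within a factor $2M^2$ of each other. Since $-(\log\bar\Phi)'(t)\ge t$, it follows that
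$$|\theta^T(m-\hat m)+z(s_\theta-\hat s_\theta)|\le C/\sqrt d.$$
Using both $\theta$ and $-\theta$ gives $|m-\hat m|\le C/\sqrt d$ and $\|\Sigma-\hat\Sigma\|_{\rm op}\le C/d$.

Choose a constant $b$ so that both normal laws give mass at most $e^{-4\kappa d}$ to $\{|x-m|>b\sqrt d\}$. On the complementary ball, their log density ratio is bounded by a constant. Replacing a distribution outside the ball by $\hat\mu$ and renormalising shows that each member of $\mathcal F(\mu,M)$ is within total variation $Ce^{-4\kappa d}$ of a member of $\mathcal F(\hat\mu,M')$, for a constant $M'$. The same holds with $\mu$ and $\hat\mu$ exchanged. These perturbations preserve ratio consistency, because $ne^{-4\kappa d}\to0$ and $F(X)\ge e^{-3\kappa d}$ with probability tending to one.

In particular, Theorem 1(i) for $\mu$ gives a ratio consistent estimator over $\mathcal F(\hat\mu,M)$ from $\lceil e^{\Delta(\mu)+r_d}\rceil$ observations. Theorem 1(ii) then forces $\Delta(\hat\mu)\le\Delta(\mu)+2r_d+1$ for large $d$. The second half of the sample is therefore large enough to apply Theorem 1(i) with reference $\hat\mu$. The resulting estimator is ratio consistent over $\mathcal F(\hat\mu,M')$, and hence at $P$, uniformly. □

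For the uniform reference, the classical Laguerre expansion of a bivariate gamma law (Eagleson, 1964) gives a stronger form of Lemma 4. Let $\zeta$ be the Riemann zeta function.

**Lemma 5.** *Let $\mu$ be uniform on $[0,1]^d$. For $B\ge1$ and $s>1$, there is an orthogonal projection of rank $N\le B^s\zeta(s)^d$ such that $\|Tf-\Pi Tf\|^2\le1/B$ whenever $|f|\le1$.*

**Proof.** The variables $-\log U_j$ and $\log(U_j/W_j)$ are independent standard exponentials. The Laguerre polynomials have generating function
$$\sum_k\mathsf L_k^{(a)}(t)z^k=(1-z)^{-a-1}e^{-tz/(1-z)}.$$
It gives $\mathbb E\mathsf L_k^{(1)}(t+E)=\mathsf L_k^{(0)}(t)$ for a standard exponential $E$. Put $\lambda_k=\prod_j(k_j+1)$. The functions
$$a_k(x)=\prod_j\mathsf L_{k_j}^{(0)}(-\log x_j),\qquad b_k(y)=\lambda_k^{-1/2}\prod_j\mathsf L_{k_j}^{(1)}(-\log y_j)$$
are orthonormal bases of $L^2(\mu)$ and $L^2(\nu)$, and $Tb_k=\lambda_k^{-1/2}a_k$. Retain the $a_k$ with $\lambda_k\le B$. The squared error is at most $B^{-1}\int f^2d\nu$, and the rank is at most $\sum_k(B/\lambda_k)^s=B^s\zeta(s)^d$. □

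**Proof of Theorem 4.** Here $F_0(x)=\prod_jx_j$ and $q(y)=\prod_j\log(1/y_j)$, so $\Gamma=d$. The variable $\log q(W)$ is a sum of $d$ independent logarithms of gamma variables with shape 2. Each has mean $1-\gamma$ and variance $\pi^2/6-1$.

Necessity follows from the central limit theorem and Lemma 1(ii). For sufficiency, apply Lemma 5 with $B=d$ and $s=2+\log_2d$. Then $\zeta(s)\le1+1/d$, so $\log N=O((\log d)^2)$. With $L=n/(dN)$, all terms in Lemma 1(i) tend to zero. □

### A.2. Proofs for Section 3

After reflection and marginal transformation, we may assume that $P_1$ has uniform margins and that the score is its distribution function $F$. Almost surely these operations preserve coordinatewise ranks, apart from reversing them. Write $v(x)=\prod_jx_j$. The symbols $T$, $q$ and $\nu$ refer to the uniform reference, and constants now depend only on $\alpha$.

**Proof of Theorem 5(i).** Use three disjoint control subsamples, each of size $n=\lfloor e^{\alpha d}/3\rfloor$. They estimate the margins, the score and its distribution, respectively.

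*Margins.* Put $m=\lfloor n^{1/4}\rfloor$. Let $t_{j,l}$ be the empirical $l/m$ quantile of coordinate $j$ in the first subsample, with $t_{j,0}=0$ and $t_{j,m}=1$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2nu^2}$ the probability that an empirical distribution function has uniform error above $u$. Thus $\max_{j,l}|t_{j,l}-l/m|\le n^{-1/3}$ except with probability $2d\exp(-2n^{1/3})$. Condition on a first subsample with this property.

For an index vector $l$, write $t_l=(t_{1,l_1},\dots,t_{d,l_d})$. Replace each remaining observation $x$ in the cell $(t_{l-1},t_l]$ by an independent uniform point $x^*$ in $((l-1)/m,l/m]$. This uses only ranks. Each original cell has volume $m^{-d}\{1+o(1)\}$. So the new control density lies between $1/(2M)$ and $2M$, and the new case density is at most $2M$.

Let $F^*$ be the new control distribution function. Both $F(x)$ and $F^*(x^*)$ lie between $F(t_{l-1})$ and $F(t_l)$. If all $l_j>\sqrt m$, then
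$$F(t_l)-F(t_{l-1})\le M\{v(t_l)-v(t_{l-1})\}\le CM^2dm^{-1/2}F(t_{l-1}). \tag{A.9}$$
Under either population, the condition on $l$ fails with probability at most $2Mdm^{-1/2}$.

*Score.* Fix $\alpha'\in(1-\gamma,\alpha)$ and put $b=(\alpha-\alpha')/3$. Choose $s$ with $\log\zeta(s)\le b$. Apply (2) to the transformed second subsample, using Lemma 5 with $B=e^{bd/s}$ and taking $L=e^{\alpha'd}$. Call the result $\hat F^*$.

We have $LN/n\le Ce^{-bd}$. The summands of $\log q(W)$ have exponential moments near zero, so Chernoff's bound gives $\nu(q>L)\le e^{-cd}$. Lemma 1(i) yields
$$\mathbb E\int\{(\hat F^*-F^*)/v\}^2dx\le CM^2e^{-cd}.$$
Since $F^*\ge v/(2M)$, a new observation $X$ from either population satisfies
$$\mathbb E|\hat F^*(X^*)/F^*(X^*)-1|^2\le CM^5e^{-cd}.$$
Combine this with (A.9) and remove the conditioning. There is $c_0>0$ such that, for $M\le e^{c_0d}$, $\eta=e^{-c_0d}$ and large $d$,
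$$\mathbb P\{e^{-\eta}F(X)\le\hat F^*(X^*)\le e^\eta F(X)\}\ge1-\eta. \tag{A.10}$$

*Curve.* Suppose that $x'$ is obtained by increasing only the first coordinate of $x$. The bounds on $f_1$ give
$$\log F(x')-\log F(x)\ge\{F(x')-F(x)\}/F(x')\ge M^{-2}(x_1'-x_1).$$
Hence, under either population, $\log F(X)$ falls in a given interval of length $\eta$ with probability at most $M^3\eta$. The same bound holds for any length, so $G_1$ and $G_2$ are continuous.

Let $\hat G_1$ and $\hat G_2$ be the empirical distribution functions of the estimated scores in the third control subsample and the case sample. Compare them with the empirical distribution functions of the true scores. By (A.10) and the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\mathbb E\|\hat G_1-G_1\|_\infty\le n^{-1/2}+2M^3\eta,\qquad \mathbb E\|\hat G_2-G_2\|_\infty\le n_2^{-1/2}+2M^3\eta.$$

Set $\hat R=\hat G_2\circ\hat G_1^{-1}$. Continuity gives $|G_1(\hat G_1^{-1}(t))-t|\le\|\hat G_1-G_1\|_\infty$. Since $P_2\le M^2P_1$,
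$$\|\hat R-R\|_\infty\le\|\hat G_2-G_2\|_\infty+M^2\|\hat G_1-G_1\|_\infty.$$
The expected error is therefore at most $n_2^{-1/2}+M^2n^{-1/2}+4M^5\eta$. Taking $M=e^{\varepsilon d}$ with $\varepsilon$ small enough proves (i). □

**Proof of Theorem 5(ii).** Let $r=\lfloor d^{2/3}\rfloor$, and write $x=(x',x'')$, where $x'$ consists of the first $2r$ coordinates. Define the copula densities
$$c_\pm(x')=\prod_{l=1}^r\big\{1\pm\tfrac12(1-2x_{2l-1})(1-2x_{2l})\big\}.$$
Fix $\alpha'\in(\alpha,1-\gamma)$, and let $S=\{x'':q(x'')>e^{\alpha'd}\}$, with $q$ taken in dimension $d-2r$. The Lebesgue measure of $S$ is at most $e^{-\alpha'd}$, whereas $\nu(S)\to1$ by the law of large numbers.

Let the cases have density $c_-(x')$, and consider the two control densities
$$f^{(0)}(x)=1,\qquad f^{(1)}(x)=1_{S^c}(x'')+1_S(x'')c_+(x').$$
All three densities have uniform margins and lie between $2^{-r}$ and $2^r$. Both pairs thus belong to $\mathcal C(e^{\varepsilon d})$ for large $d$. The laws of the two control samples differ by at most $e^{(\alpha-\alpha')d}\to0$ in total variation.

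The first score is $F^{(0)}=v$. The second satisfies
$$F^{(1)}(x)/v(x)=T1_{S^c}(x'')+T1_S(x'')e^{Z(x')},$$
where
$$Z(x')=\sum_{l=1}^r\phi(x_{2l-1},x_{2l}),\qquad \phi(s,t)=\log\{1+\tfrac12(1-s)(1-t)\}\ge0.$$
The vector $x''$ is uniform under all three laws, so $T1_S\to1$ in probability. Hence $\log F^{(1)}=\log v+Z+o_P(1)$.

Under both the uniform law and the case law, $(\log v+d)/\sqrt d$ is asymptotically standard normal. Indeed, the first $2r$ coordinates contribute mean $-2r$ and variance $O(r)$ to $\log v$, and the others are independent and uniform. It follows that $R^{(0)}(t)\to t$.

Put $a=\iint\phi$. Under the uniform law, and hence under $f^{(1)}$, we have $Z=ra+O_P(\sqrt r)$. Under the case law, $Z=r(a-b)+O_P(\sqrt r)$, where integration by parts gives
$$b=\tfrac12\iint\phi(s,t)(1-2s)(1-2t)\,ds\,dt=\tfrac14\iint\frac{s(1-s)t(1-t)}{\{1+\frac12(1-s)(1-t)\}^2}\,ds\,dt>0.$$
For the score $\log F^{(1)}$, the cases are therefore shifted below the controls by $rb$, while both have fluctuations of order $\sqrt d=o(r)$. Thus $R^{(1)}(t)\to1$.

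The two experiments are asymptotically indistinguishable, and their values of $R(t)$ differ by $1-t+o(1)$. Le Cam's two-point bound completes the proof. □
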